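# The reduction from ATSP to Local-Connectivity ATSP loses a factor of at least 5/2, even on graphs with zero-one edge weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Svensson (2015) proved that if Local-Connectivity ATSP has an $\alpha$-light algorithm on a directed graph, then the Held-Karp integrality gap of that graph is at most $5\alpha$. We show that 5 cannot be replaced by any constant below $5/2$. When the algorithm may choose its lower bound function, our examples can be taken to have zero-one weights or to be unweighted. For Svensson's original, fixed function we give examples with general weights. We also prove that no graph of positive Held-Karp value admits lightness below $1/2$. It follows that for $1\le\rho\le 5/4$, the best constant on graphs of integrality gap at most $\rho$ is exactly $2\rho$ (again with a free choice of the function).

## 1 Introduction

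The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest closed walk through all vertices of an edge-weighted directed graph. Algorithms for it are usually measured against the Held-Karp relaxation. The integrality gap of this linear program is at least 2 [CGK06], even on unweighted graphs [KTV20], and 2 has been conjectured to be its true value (see [STV16]).

The best explicit upper bounds descend from an idea of Svensson [Sve15]. First one distributes the value of the relaxation among the vertices, using a *lower bound function* lb. Then, given any partitioning of the vertices, one finds an Eulerian multiset of edges which leaves every part. This task is called Local-Connectivity ATSP. An algorithm for it is $\alpha$-*light* if each component of its output costs at most $\alpha$ times the lb-value of the component's vertices. Svensson showed that an $\alpha$-light algorithm bounds the gap by $5\alpha$, and he gave a 3-light one for unweighted graphs.

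Tarnawski [Tar16] let the algorithm choose lb and obtained lightness 42 for weights 0 and 1, hence a gap of at most $5\cdot 42=210$. The approach was extended to two arbitrary weights [STV16] and, with further ideas, to all weights [STV20, TV22]. For general weights the bound now stands at about 12.26 [HY26]. For unweighted graphs, Traub and Vygen [TV25] derive the bound 8 from a 2-light algorithm. Vygen [Vyg26] derives $3+2\sqrt2\approx 5.83$ from the same algorithm by also using its bounds on individual vertex degrees.

How small can the factor 5 be made? If it could be lowered to 2, then a 1-light algorithm would settle the integrality gap. We are not aware of any earlier lower bound which excludes this.

In this paper we prove that the factor is at least $5/2$, already for zero-one weights and for unweighted graphs (Theorem 3.1). These examples use the freedom to choose lb, as in [Tar16]. With general weights, the same bound holds for the function fixed in [Sve15] (Theorem 3.2). A directed cycle shows that no algorithm is better than 1-light on all zero-one graphs. So however much the two factors of $5\cdot 42$ are improved, their product stays at least $5/2$, which is above the conjectured gap.

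We also determine the loss exactly when the optimum tour is replaced by the optimum of the relaxation: it is 2 (Theorem 3.3). Our examples attain this bound in the limit. This gives the exact loss on graphs of gap at most $\rho$, for every $\rho\in[1,5/4]$ (Corollary 3.4).

These results concern the statement of Svensson's theorem, which holds graph by graph and assumes only lightness. They apply to every proof of such a statement, whatever its running time. They do not rule out arguments which use further properties of a particular light algorithm, or its existence on other graphs. Nor do they improve the lower bound of 2 on the gap itself.

Our building block is modelled on the zero-one example of Friggstad, Gupta and Singh [FGS13] for the *path* version of ATSP, which [Tar16] cites as a motivation for zero-one weights. Nesting a gadget at geometrically growing scales is familiar from [CGK06]. Simulating heavy vertices by many unit edges is familiar from [KTV20].

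Section 2 contains the definitions and Section 3 the statements. We treat a simple example in Section 4 and the main one in Section 5. Section 6 deals with the fixed function lb, and Section 7 with the relaxation. Open questions are in Section 8.

## 2 Preliminaries

### 2.1 Graphs and tours

Throughout, $G=(V,E,w)$ is a strongly connected digraph with weights $w:E\to\mathbb R_+$. We write $\delta^+(S)$ and $\delta^-(S)$ for the edges leaving and entering $S\subseteq V$, and $f(A)$ for $\sum_{a\in A}f(a)$.

A multiset $F$ of edges is *Eulerian* if indegree equals outdegree at every vertex. It is a *tour* if moreover $(V,F)$ is connected. It *crosses* $S$ if it contains an edge of $\delta^+(S)$. By the *components* of $F$ we mean those of $(V,F)$, including isolated vertices. A *partitioning* of $V$ always has at least two parts, all nonempty.

### 2.2 The Held-Karp relaxation and its integrality gap

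The relaxation minimizes $\sum_e w_ex_e$ over $x\ge0$ subject to

$$x(\delta^+(v))=x(\delta^-(v))\quad(v\in V),\qquad x(\delta^+(S))\ge1\quad(\emptyset\ne S\subsetneq V).$$

Its integral solutions are the tours. We denote its value by $LP(G)$, which we always assume to be positive, and the minimum cost of a tour by $OPT(G)$. The *gap* of $G$ is $OPT(G)/LP(G)$.

To *glue* two disjoint graphs is to identify one vertex of the first with one vertex of the second.

**Fact 2.1.** *Let $G$ be glued from $G_1$ and $G_2$. Then $x$ is feasible for $G$ if and only if its restrictions are feasible for $G_1$ and $G_2$. In particular, $LP$ and $OPT$ are additive under gluing.*

*Proof.* Let $x$ be feasible for $G$. Its restriction to $G_i$ is balanced away from the shared vertex, and hence also at that vertex. The side of a cut of $G_i$ which avoids the shared vertex has the same boundary in $G$. Conversely, every cut of $G$ splits $V(G_1)$ or $V(G_2)$. □

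We use the existence of an optimum dual solution with laminar support (see [TV22, Lemma 1]) in the following form.

**Theorem 2.2.** *There are a laminar family $\mathcal L$ of nonempty proper subsets of $V$ and numbers $y_S\ge0$ for $S\in\mathcal L$ such that $y(\mathcal L)=LP(G)$ and every Eulerian multiset $D$ satisfies*

$$w(D)\ \ge\sum_{S\in\mathcal L:\ D\text{ crosses }S}y_S .$$

Here $y_S$ is twice the dual variable of [TV22]. The inequality is obtained by summing the dual constraints over the edges of $D$; the vertex potentials cancel.

### 2.3 Local-Connectivity ATSP

Following [Tar16, Definition 2.10], an $\alpha$-*light algorithm* first chooses $\mathrm{lb}:V\to\mathbb R_+$ with $\mathrm{lb}(V)\le LP(G)$. It then receives a partitioning. It must return an Eulerian multiset which crosses every part and whose components $D$ satisfy $w(D)\le\alpha\,\mathrm{lb}(D)$.

Only the product $\alpha\cdot\mathrm{lb}$ enters this condition, so we give it a name.

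**Definition 2.3.** *A* budget *is a function $b:V\to\mathbb R_+$. An Eulerian multiset is* light *for $b$ if each of its components $D$ has $w(D)\le b(D)$. The budget is* sufficient *if for every partitioning some light multiset crosses all the parts. The* loss *of $G$ is the supremum of $OPT(G)/b(V)$ over all sufficient budgets $b$.*

An $\alpha$-light algorithm gives the sufficient budget $\alpha\cdot\mathrm{lb}$. Conversely, a sufficient budget $b$ gives lightness $\alpha=b(V)/LP(G)$ with $\mathrm{lb}=b/\alpha$. In that case $OPT(G)/b(V)$ equals the gap divided by $\alpha$.

In these terms, Svensson's theorem reads as follows ([Sve15, Theorem 5.1 and Remark 3.1]; see also [Tar16, Theorem 2.12]).

**Theorem 2.4.** *Every graph has loss at most 5.*

We will build light multisets from closed walks. A closed walk which meets at least two parts crosses every part that it meets.

**Fact 2.5.** *Let $F$ be a sum of closed walks. Suppose that the cost of each walk is paid by vertices lying on it, and that each vertex $v$ pays at most $b(v)$ in total. Then $F$ is light.*

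*Proof.* Each walk lies in the same component as the vertices which pay for it. □

## 3 Our results

Our main result is the following lower bound on the constant in Theorem 2.4.

**Theorem 3.1.** *For every $\varepsilon>0$ there are a graph $G$ with zero-one weights and a sufficient budget $b$ such that*

$$OPT(G)\ge\left(\tfrac52-\varepsilon\right)b(V)\qquad\text{and}\qquad b(V)\le\left(\tfrac12+\varepsilon\right)LP(G).$$

*The same holds with an unweighted graph $G$.*

**Theorem 3.2.** *For every $\varepsilon>0$ there is a graph with nonnegative integer weights, with gap at least $5/4-\varepsilon$ and with a unique Held-Karp optimum $x^\star$, on which there is a $(1/2+\varepsilon)$-light algorithm for the function $\mathrm{lb}(v)=\sum_{e\in\delta^+(v)}w_ex^\star_e$.*

In both theorems the light multisets are produced by an explicit polynomial-time procedure. The value $1/2$ is optimal:

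**Theorem 3.3.** *Every sufficient budget on any graph satisfies $LP(G)\le2\,b(V)$. Hence no algorithm is $\alpha$-light with $\alpha<1/2$ on any graph, and the loss of a graph is at most twice its gap.*

**Corollary 3.4.** *Let $1\le\rho\le5/4$. The supremum of the loss over graphs of gap at most $\rho$ is exactly $2\rho$, both for arbitrary weights and for zero-one weights.*

The idea behind the examples is that one unit of budget can be responsible for several cycles, provided that no partitioning calls for two of them at once. Suppose that a vertex has paid for a cycle leading "down" to the vertices below it. Then its part is already crossed, so it needs no cycle leading "up". A tour needs both, and this gives a loss of 2.

To go further, we give the budget two different ways up. A tour will need the first in full and half of the second, for a total of $1+1+\frac12$.

## 4 A clique with pendant vertices

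We begin with an example of loss close to 2. It is also needed for Corollary 3.4.

For $d\ge2$, let $H_d$ be the complete digraph on $v_1,\dots,v_d$ with unit weights, together with vertices $z_1,\dots,z_d$, edges $(v_i,z_i)$ of weight 1, and edges $(z_i,v_i)$ of weight 0. By Fact 2.1, $LP(H_d)=OPT(H_d)=2d$.

**Lemma 4.1.** *The graph $H_d$ has a sufficient budget of total value $d+2$.*

*Proof.* Give 1 to every $v_i$, and 2 more to $v_1$. Whenever $v_i$ and $z_i$ lie in different parts, let $v_i$ pay for the 2-cycle on them.

Each part which is still uncrossed is a union of pairs $\{v_i,z_i\}$ that have paid nothing. Select one $v_i$ from each such part and match the selected vertices arbitrarily. Each matched pair pays for the 2-cycle on it.

At most one part $P$ is left over. Some $v_j$ is separated from $v_1$ by $P$, and $v_1$ pays for the 2-cycle on $v_1,v_j$ from its extra budget. Now apply Fact 2.5. □

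**Remark 4.2.** The multisets above are supported on forests, so all their simple cycles have two edges. A tour of $H_d$ which is a sum of 2-cycles costs at least $d+2(d-1)$. Thus a reduction which only adds up cycles contained in the outputs of the light algorithm cannot have a constant below 3.

The optimum tour escapes this bound by taking a Hamiltonian cycle of the clique, which splices many 2-cycles together. Our task in the next section is to make such splicing useless.

## 5 The main construction

### 5.1 Blocks

Fix $r\ge3$. A *block* with parameters $X,Y>0$ has a *hub* $h$ and two *rows* $u_1,\dots,u_r$ and $v_1,\dots,v_r$. Its edges are:

- the *entry* edges $(h,u_1)$ and $(h,v_1)$, of weight $X$;
- the *forward* edges $(u_i,u_{i+1})$, $(v_i,v_{i+1})$ for $i<r$, and $(u_r,h)$, $(v_r,h)$, of weight 0;
- the *backward* edges $(u_{i+1},u_i)$, $(v_{i+1},v_i)$ for $i<r$, and $(u_1,v_r)$, $(v_1,u_r)$, of weight $Y$.

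We use three kinds of cycles in a block:

- a *short cycle* joins two consecutive vertices of a row, and costs $Y$;
- the *ring* consists of all backward edges, visits both rows entirely, and costs $2rY$;
- a *trip* goes from $h$ forward along one row and back to $h$, and costs $X$.

**Lemma 5.1.** *Let $X\ge2rY$. Then $x\equiv\frac12$ is the unique Held-Karp optimum of the block, and its value is $X+rY$. Every tour of the block costs at least $X+(2r-3)Y$.*

*Proof.* All indegrees and outdegrees are 2, so $x\equiv\frac12$ is balanced. Its cost is $X+rY$. A cut which splits the set of row vertices is crossed both by the ring and by the tour formed by the two trips. The only other cut isolates $h$. Hence $x\equiv\frac12$ is feasible.

Now let $x$ be any feasible solution, and let $\beta$ be its total value on the backward edges. Put

$$t=x(h,u_1)+x(h,v_1),\quad p=x(u_1,v_r),\quad q=x(v_1,u_r),$$
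$$f=x(h,u_1)-p,\qquad g=x(h,v_1)-q.$$

The cost of $x$ is $tX+\beta Y$, and $t\ge1$. Since each row must be entered,

$$x(h,v_1)+p\ge1,\qquad x(h,u_1)+q\ge1. \tag{1}$$

Therefore $f+g=t-p-q\le2t-2$.

The set $\{u_1,\dots,u_i\}$ is balanced. This means that the forward edge leaving $u_i$ carries exactly $f$ more than the backward edge entering $u_i$. The same holds for $v_i$ with $g$. So the constraint $x(\delta^+(u_i))\ge1$ says that the two backward edges at $u_i$ together carry at least $1-f$, and similarly for $v_i$. Summing over both rows gives

$$2\beta\ge2r-r(f+g)\ge2r(2-t).$$

Thus the cost is at least $X+rY+(t-1)(X-rY)\ge X+rY$.

Suppose that equality holds. Then $t=1$, both inequalities (1) are tight, and every row vertex has outflow 1. It follows that $f=g=0$ and that any two consecutive edges of the ring carry 1 in total. The outflow of $\{u_i,u_{i+1}\}$ is then $2-2x(u_{i+1},u_i)$, so $x(u_{i+1},u_i)\le\frac12$. Applying this to $i=1,2$ shows that the whole ring carries $\frac12$. Since $f=g=0$, so do all other edges.

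Finally, let $x$ be a tour. If $t\ge2$, it costs at least $2X\ge X+2rY$. Otherwise we may assume by symmetry that $x(h,u_1)=1$ and $x(h,v_1)=0$. Then $p\ge1$ by (1), and so $f,g\le0$.

Consequently, if $(u_{i+1},u_i)$ is unused, then so is $(u_i,u_{i+1})$. This cannot happen for two indices $i<j$, because $\{u_{i+1},\dots,u_j\}$ would be cut off. The same holds in the other row. Hence $\beta\ge2(r-2)+p\ge2r-3$. □

### 5.2 The graph

We nest blocks at growing scales. Heavy edges cannot simply be subdivided, since every new vertex would have to be visited. Instead, all heavy edges with a common tail will share one path of unit edges.

Fix $K\ge1$ and let $W_k=(2r)^k$. A *cell of level $k$* has a *root* $h$ and a *toll*, which is a path of $W_k$ edges of weight 1 leading from $h$ through new vertices to a new vertex $h'$. All edges outside tolls have weight 0. The rest of the cell is defined recursively.

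- If $k=0$, there is one more vertex $z$, with edges $(h',z)$ and $(z,h)$.
- If $k\ge1$, there is an edge $(h',h)$, and $h$ is the hub of two blocks. Their $4r$ row vertices are the roots of $4r$ disjoint cells of level $k-1$, called the *children*. Each entry or backward edge $(a,c)$ of these blocks is replaced by the edge $(a',c)$, so that using it requires traversing the toll of $a$.

The *loop* of a cell is the cycle which follows its toll and returns to $h$, via $z$ if $k=0$ and directly otherwise. It costs $W_k$. Every vertex of a cell lies on its loop or in a child.

Short cycles, rings and trips now run through the appropriate tolls. In a cell of level $k\ge1$ they cost $W_{k-1}$, $W_k$ and $W_k$, respectively. A trip visits all vertices of the loop.

Let $G$ be a cell of level $K$, and put $N=(4r)^K$. There are $(4r)^{K-k}$ cells of level $k$, so the sum of $W_k$ over these cells is $2^{-k}N$.

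**Lemma 5.2.** *We have $LP(G)\ge(4-3\cdot2^{-K})N$ and $OPT(G)\ge(5-3/r-4\cdot2^{-K})N$.*

*Proof.* In a feasible solution $x$, every edge of the toll of $h$ carries $x(\delta^+(h'))$. So the cost of $x$ does not change if we move the weight of the toll onto each edge leaving $h'$.

Do this for all tolls, then contract them and delete self-loops. This preserves feasibility and integrality and does not increase the cost. The resulting graph is glued from $N$ two-edge cycles of cost 1 and, for each cell of level $k\ge1$, two blocks with $X=W_k$ and $Y=W_{k-1}$.

By Lemma 5.1, such a block has Held-Karp value $\frac32W_k$, and its tours cost at least $(2-\frac3{2r})W_k$. Fact 2.1 now gives

$$LP(G)\ge N+3N(1-2^{-K}),\qquad OPT(G)\ge N+\left(4-\tfrac3r\right)N(1-2^{-K}).\qquad\square$$

### 5.3 A light algorithm

Give budget $W_k$ to every root of level $k<K$, budget $2W_K$ to the top root, and nothing to other vertices. Then

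$$b(V)=\sum_{k=0}^K2^{-k}N+2^{-K}N=2N. \tag{2}$$

**Lemma 5.3.** *This budget is sufficient.*

*Proof.* Fix a partitioning, and write $P(a)$ for the part containing $a$. We add closed walks one at a time. Call a part *open* if no walk added so far crosses it.

Every walk that we add will meet at least two parts and will be paid for by vertices lying on it. Hence at all times:

$$\text{a vertex in an open part has paid nothing.} \tag{3}$$

We process the cells in order of increasing level. For a cell of level $k$ with root $h$ we perform Steps 5.1–5.4, the first three of which are void if $k=0$.

**Step 5.1.** *While a row of one of the cell's blocks has adjacent vertices $a,c$ with $P(a)$ open and $c\notin P(a)$, add the short cycle on them. The vertex $a$ pays $W_{k-1}$.*

Afterwards, any of these rows which meets an open part is contained in it. We call a row *open* as long as it is contained in an open part.

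**Step 5.2.** *For each block in turn: if its two rows are open and lie in different parts, add its ring. Each row vertex pays $W_{k-1}$.*

Now the open rows of any one block lie in a single part.

**Step 5.3.** *For each block in turn: if it has an open row outside $P(h)$, add the trip along one such row. Each vertex of that row pays $W_{k-1}$, and $h$ pays the rest of the cost, which is $W_k/2$.*

Now every open row lies in $P(h)$.

**Step 5.4.** *If the loop meets an open part other than $P(h)$, add the loop. The root $h$ pays $W_k$.*

**Claim 1.** *No budget is exceeded.*

A vertex pays as a member of a row only when its part is open. By (3), its whole budget is then available.

When a cell is about to be processed, its root $h$ lies on no walk, so it has paid nothing. In Step 5.3 it pays at most $2\cdot W_k/2$. If it pays anything there, then the trip crosses every part that meets the loop, and Step 5.4 does nothing. This proves Claim 1.

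**Claim 2.** *Once a cell with root $h$ has been processed, no open part other than $P(h)$ meets the cell.*

Let $P$ be an open part which meets the cell. If $P$ meets the loop, then $P=P(h)$ by Step 5.4. Otherwise $P$ meets a child, and by induction it contains the root of that child. The row of this root is then open by Step 5.1, so $P=P(h)$ by Step 5.3. This proves Claim 2.

When all cells have been processed, only the part of the top root can be open.

**Step 5.5.** *If the part of the top root $h$ is open, choose a vertex $a\notin P(h)$. Descend from $h$ to the cell whose loop contains $a$, using one trip at each level, and take that loop. Add the sum of these cycles as a single closed walk, paid for by $h$.*

This walk costs at most $W_K+\dots+W_0\le2W_K$, which $h$ can afford by (3). All parts are now crossed, and the result is light by Fact 2.5. □

*Proof of Theorem 3.1.* For zero-one weights, combine (2) with Lemmas 5.2 and 5.3, and take $r$ and $K$ large.

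For the unweighted version, make every toll $L$ times longer and give all edges weight 1. Counting only toll edges, we obtain the bounds of Lemma 5.2 multiplied by $L$.

Outside tolls, a loop or a short cycle has at most 2 edges, a ring has $2r$, and a trip has $r+1$. In each case this is at most twice the former cost of the cycle. So the cost of every walk in Lemma 5.3 grows by a factor of at most $L+2$, and the budget $(L+2)b$ is sufficient. Now take $L$ large as well. □

## 6 The fixed lower bound function

Here we prove Theorem 3.2. The budget must now be proportional to what $x^\star$ spends on the edges leaving each vertex. We arrange this by using one block per cell, with more expensive entry edges. The lowest and highest levels need separate treatment, but their share of the cost will be negligible.

Fix integers $m\ge1$, $r\ge3$ and $K\ge2$. Put $\alpha=\frac12(1+\frac1m)$ and redefine $W_k=4(2r)^k$. Cells now have no tolls or loops, and blocks keep their weighted edges.

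- A cell of level 0 consists of a root $h$ and $4m$ *legs*. A leg has two vertices $\ell,z$, edges $(\ell,h)$, $(\ell,z)$ of weight 1, and edges $(h,\ell)$, $(z,\ell)$ of weight 0.
- The root of a cell of level $1\le k<K$ is the hub of one block with $X=\frac32W_k$ and $Y=W_{k-1}$.
- The root of the cell $G$ of level $K$ is the hub of three blocks with $X=W_K$ and $Y=W_{K-1}$.

As before, row vertices are the roots of disjoint cells of the next lower level.

By Fact 2.1 and Lemma 5.1, the Held-Karp optimum $x^\star$ is unique. It equals $\frac12$ on blocks and 1 on legs.

For each $k<K$, the sum of $W_k$ over the cells of level $k$ equals $\Lambda:=3W_K$. Adding up the legs, the middle levels and the top level, we get

$$LP(G)=2m\Lambda+2(K-1)\Lambda+\tfrac32\Lambda\le2(K+m)\Lambda .$$

The middle levels alone give

$$OPT(G)\ge(K-1)\left(\tfrac52-\tfrac3{2r}\right)\Lambda .$$

Choosing $m$ and $r$ large, and then $K$ much larger than $m$, makes $\alpha\le\frac12+\varepsilon$ and the gap at least $\frac54-\varepsilon$.

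It remains to show that $b=\alpha\cdot\mathrm{lb}$ is sufficient. Every root except the top one is the tail of exactly one backward edge. This gives the following values.

| vertex | $\mathrm{lb}$ | $b$ is at least |
|---|---|---|
| vertex $\ell$ of a leg | $2$ | $1+1/m$ |
| root of level 0 | $2$ | $1$ |
| root of level $1\le k<K$ | $2W_k$ | $W_k$ |
| top root | $3W_K$ | $\frac32W_K$ |

We follow the proof of Lemma 5.3, again adding only walks which meet at least two parts. Thus (3) still holds. Cells of level 0 are processed as follows.

**Step 6.1.** *For each leg: if $P(\ell)\ne P(z)$, add the 2-cycle on $\ell,z$; if $P(\ell)=P(z)\ne P(h)$, add the 2-cycle on $\ell,h$. In either case $\ell$ pays 1. Afterwards, if $P(h)$ is open and some leg has $\ell\notin P(h)$, add the 2-cycle on $\ell,h$ for one such leg, paid for by $h$.*

After this step no open part other than $P(h)$ meets the cell, which is Claim 2 for level 0. Moreover, if $P(h)$ is open, then it contains every $\ell$, and therefore also every $z$.

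Cells of higher levels are processed by Steps 5.1–5.3, and Claim 2 follows as before. There are two changes in the payments.

First, a root $h$ of level 0 may be asked to pay $W_0=4$ as a member of a row. This happens at most once, and only while $P(h)$ is open. At that moment its whole cell lies in $P(h)$ and has paid nothing, by (3). We extend the walk by all $4m$ cycles on $h,\ell$, which adds $4m$ to its cost. The vertices $\ell$ then pay $4m(1+1/m)=4m+4$, covering both the extension and the share of $h$.

Second, the row still pays $W_k/2$ of the cost of a trip, but the hub's share changes. For $k<K$ the hub pays $W_k$, for at most one trip. The top root pays $W_K/2$ for each of at most three trips. Both amounts are within budget.

Finally, in Step 5.5 any vertex can be reached from the top root by at most one trip per level and the two 2-cycles of one leg. This costs at most

$$W_K+\tfrac32(W_{K-1}+\dots+W_1)+2\le\tfrac32W_K,$$

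which the top root can afford by (3). This completes the proof of Theorem 3.2. □

## 7 Lightness below 1/2 is impossible

In Section 4 each unit of budget was used twice, once downward and once upward. We now show that against the relaxation it can never be used more often.

*Proof of Theorem 3.3.* Let $b$ be sufficient, and take $\mathcal L$ and $y$ from Theorem 2.2. For $S\in\mathcal L\cup\{V\}$, its *children* are the maximal members of $\mathcal L$ properly contained in $S$. Let $b_S$ be the total budget of those vertices of $S$ which lie in no child.

For a connected Eulerian subgraph $D$, define its surplus in $S$ by

$$\sigma^\circ_S(D)=b(V(D)\cap S)-\sum_{T\in\mathcal L:\ T\subsetneq S,\ D\text{ crosses }T}y_T .$$

If $S\in\mathcal L$ and $D$ crosses $S$, put $\sigma_S(D)=\sigma^\circ_S(D)-y_S$.

Going up the laminar family, we define for each $S\in\mathcal L$ two numbers $s(S)$, $\mu(S)$ and a family $\mathcal P(S)$ of disjoint members of $\mathcal L$ contained in $S$. Informally, $s(S)$ bounds the surplus which a visitor can collect in $S$. The number $\mu(S)$ bounds what is left for visitors when the sets of $\mathcal P(S)$ must be crossed.

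For $S\in\mathcal L\cup\{V\}$, with $T$ ranging over the children of $S$, let

$$B_S=b_S+\sum_Ts(T),\qquad M_S=b_S+\sum_T\mu(T),\qquad\mathcal Q(S)=\bigcup_T\mathcal P(T).$$

For $S\in\mathcal L$ put $s(S)=\max(B_S-y_S,0)$. In particular, $B_S\ge0$ for all $S$. The remaining objects are defined by cases.

| case | $\mu(S)$ | $\mathcal P(S)$ |
|---|---|---|
| (i) $M_S<0$ | $M_S-y_S$ | $\mathcal Q(S)$ |
| (ii) $M_S\ge0$ and $B_S\le y_S$ | $B_S-y_S$ | $\{S\}$ |
| (iii) $M_S\ge0$ and $B_S>y_S$ | $M_S$ | $\mathcal Q(S)$ |

The following three claims are proved by induction on $S$.

**Claim 3.** *If a connected Eulerian subgraph $D$ crosses $S\in\mathcal L$, then $\sigma_S(D)\le B_S-y_S\le s(S)$.*

Since $D$ has a vertex outside $S$, it crosses each child $T$ that it meets. Such a child contributes $\sigma_T(D)\le s(T)$ to $\sigma_S^\circ(D)$. Any other child contributes $0\le s(T)$. The remaining vertices of $S$ contribute at most $b_S$. This proves Claim 3.

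**Claim 4.** *Let $F$ be light, and let $D$ range over the components of $F$ which cross $S$.*

*(a) If $S\in\mathcal L\cup\{V\}$ and $F$ crosses all sets of $\mathcal Q(S)$, then $\sum_D\sigma^\circ_S(D)\le M_S$.*

*(b) If $S\in\mathcal L$ and $F$ crosses all sets of $\mathcal P(S)$, then $\sum_D\sigma_S(D)\le\mu(S)$.*

For (a), let $\mathcal D$ consist of the components which meet $S$ and are not contained in a child. The members of $\mathcal D$ which meet a child $T$ are exactly the components crossing $T$. Components are vertex-disjoint, so (b) for the children gives

$$\sum_{D\in\mathcal D}\sigma^\circ_S(D)\le M_S.$$

A member of $\mathcal D$ contained in $S$ has $\sigma^\circ_S(D)\ge b(D)-w(D)\ge0$, by Theorem 2.2 and lightness. Dropping these terms leaves (a).

For (b), case (iii) is immediate from (a). In case (i) the sum in (a) is negative, so it has at least one term, and $y_S$ is subtracted at least once. In case (ii) some component crosses $S$, and every such component has $\sigma_S(D)\le B_S-y_S\le0$ by Claim 3. This proves Claim 4.

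**Claim 5.** *For $S\in\mathcal L\cup\{V\}$ we have $M_S+B_S\le2b(S)-\sum_{T\in\mathcal L:\ T\subsetneq S}y_T$.*

Every $T\in\mathcal L$ satisfies $\mu(T)+s(T)\le M_T+B_T-y_T$. In case (i) this holds because $s(T)\le B_T$. In case (ii) it holds because $s(T)=0\le M_T$. In case (iii) it is an equality. Summing over the children of $S$, we get

$$M_S+B_S\le2b_S+\sum_T(M_T+B_T-y_T),$$

and the induction hypothesis gives Claim 5.

To finish, note that $\mathcal Q(V)$ consists of disjoint nonempty proper subsets of $V$. If it is nonempty, extend it to a partitioning and let $F$ be a light multiset crossing all the parts. Otherwise let $F=\emptyset$. No component crosses $V$, so Claim 4(a) yields $0\le M_V$. As $B_V\ge0$, Claim 5 gives

$$LP(G)=y(\mathcal L)\le2b(V).\qquad\square$$

*Proof of Corollary 3.4.* The upper bound is Theorem 3.3. For $\rho=1$, the lower bound is Lemma 4.1.

For larger $\rho$ we glue examples together. The sum of sufficient budgets of $G_1$ and $G_2$ is sufficient for the glued graph. Indeed, every part splits $V(G_1)$ or $V(G_2)$. So we may solve the induced problem in each $G_i$ that meets at least two parts, add the solutions, and apply Fact 2.5.

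Let $1<\rho'<\rho$, and let $\varepsilon$ be small. By Theorem 3.3, the zero-one graph $G$ of Theorem 3.1 has gap at least $\frac54-\frac\varepsilon2>\rho'$. The graph $H_d$ has gap 1, and for large $d$ its budget is also at most $\frac12+\varepsilon$ times its Held-Karp value.

By Fact 2.1, the gaps of graphs glued from copies of $G$ and $H_d$ are dense between 1 and the gap of $G$. So one of these graphs has gap in $[\rho',\rho]$. Its loss is at least $\rho'/(\frac12+\varepsilon)$. Let $\varepsilon\to0$ and $\rho'\to\rho$. □

## 8 Further directions

We have not determined the best constant in Theorem 2.4, and it would be interesting to know whether it equals $5/2$. By Theorem 3.3, a better example must have gap above $5/4$. By Remark 4.2, a proof of any upper bound below 3 must use cycles which the light algorithm never returns.

The examples of Theorem 3.2 use many different weights. We do not know whether $5/2$ is also a lower bound when the function lb is fixed and the weights are zero-one.

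Finally, there is the other factor in the product $5\cdot42$. With a free choice of lb, we know of no graph on which lightness 1 is impossible. Does every graph with zero-one weights have a sufficient budget of total value $LP(G)$?
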